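\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Cp}{\mathsf C}
\newcommand{\Ber}{\mathsf B}
\begin{document}
\title{Local Optimality of Han--Kobayashi Coding: The Two-User Capacity Region Near Strictly Regular Product Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
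We determine the entire capacity region of every two-user finite-alphabet interference channel that is sufficiently close to a strictly regular product channel. Strict regularity means that each reference link is strictly positive, has full row rank, and satisfies the capacity optimality condition with strict inequality at every unused input symbol. No restriction is placed on the direction of the perturbation. The capacity region is the single-letter Han--Kobayashi region, and only one user at a time needs to split its message. Treating interference as noise with time sharing achieves the region throughout some neighborhood of such a reference if and only if both output alphabets are binary. The strict inequality cannot be dropped: we give a positive full-row-rank reference every neighborhood of which contains a channel on which Han--Kobayashi coding is suboptimal. The converse extracts a common message layer from an arbitrary code through a variational problem.
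\end{abstract}
\begin{IEEEkeywords}
Interference channel, capacity region, Han--Kobayashi region, weak interference, auxiliary receiver, total correlation, perturbation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} an interference channel, two transmitters send independent messages to their own receivers, and each disturbs the other's link. The standard achievable region is that of Han and Kobayashi (HK) \cite{HK,CMG}, in which a receiver decodes part of the interfering message. Treating interference as noise (TIN) corresponds to decoding none of it. Nair, Xia, and Yazdanpanah \cite{NXY} showed that the HK region can be strictly smaller than the capacity region, so one wants to know on which channels the two agree.

The classical cases in which the whole capacity region is known include strong interference \cite{CEG}, a class of deterministic channels \cite{EGC}, certain degraded channels \cite{Benzel,LU}, and the Z-interference channels of Liu and Goldsmith \cite{LG}. Apart from strong interference, these classes rest on exact structural identities, which a small perturbation destroys.

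For weak interference, the exact results mostly concern the sum rate. TIN achieves the sum capacity of Gaussian channels with noisy interference \cite{SKC,AV,MK}; see \cite{Universal} for a recent development. Discrete counterparts were studied by Zhu and Chen \cite{ZC} and by Liu, Nair, and Xia \cite{LNX}. The closest earlier work is that of Qu, Fan, Chen, Wang, and Dong \cite{Qu}. They call a product of point-to-point links regular if every link is strictly positive and has full row rank. For any fixed number of users, they prove that TIN achieves the sum capacity throughout an explicit neighborhood of each regular product channel.

That theorem identifies one supporting hyperplane of the capacity region. The obstacle to finding the others appears when one maximizes $R_1+\lambda R_2$ with $\lambda$ at most of order $\eps^2$, where $\eps$ is the size of the perturbation. The weighted rate that user~2 loses by correlating its symbols over time is then no larger than the rate that user~1 may gain from the correlation, and TIN can fail. Such weights occur however small $\eps$ is.

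In this paper, we find all supporting lines for two users. We assume that the reference is \emph{strictly regular}: it is regular, and input symbols unused by the capacity-achieving distribution of a link satisfy the optimality condition strictly. This holds for an open dense set of regular references, including all those with binary inputs. We prove that every channel in a neighborhood of such a reference has capacity region equal to the HK region (Theorem~\ref{thm:main}). The radius depends only on the reference, but we do not compute it.

Two further results show that the ingredients of this statement are needed. TIN with time sharing suffices throughout a neighborhood of a strictly regular reference exactly when both output alphabets are binary (Theorem~\ref{thm:tin}). There is also a regular, but not strictly regular, reference near which the HK region is suboptimal at arbitrarily weak interference (Theorem~\ref{thm:counter}).

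The main step of the converse is to identify the common message in an arbitrary code. We define it as the minimizer of a block functional that charges for information about the codeword of user~2 and rewards symbolwise usefulness to receiver~1. We then test the minimizer against two resampled competitors. As a result, every error term in the converse is a small multiple of a nonnegative deficit that the code already incurs, and the final bound is exact.

Several tools are borrowed. The erasure genie and its analysis by total correlation come from \cite{Qu}; here the genie is allowed to depend on the code. We use an auxiliary receiver in the sense of Gohari and Nair \cite{GN}, together with the Csisz\'ar--K\"orner identity \cite{CK}. The block functional is of information-bottleneck type \cite{WW,TPB}. Decompositions of a distribution into nearly product pieces, including those obtained by revealing random coordinates, appear in \cite{Montanari,RT,Eldan}. Those results give additive errors, whereas we need relative ones.

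Section~\ref{sec:model} gives the model and the results, and Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:conclusion} lists what remains open.

\emph{Notation:} Alphabets are finite and logarithms are natural. Distributions are row vectors, channels are row-stochastic matrices, and $I(p;B)$ is the mutual information of channel $B$ with input law $p$. The Euclidean norm of a vector or array is $\|\cdot\|$, and $[s]$ is the point mass at $s$. A posterior $P_{S|T}$ is regarded as a random probability vector. For a sequence $O^N$, we write $O_{-t}$ for the sequence without its $t$th entry, and
\[
 \TC(O^N\mid T)=\sum_tH(O_t\mid T)-H(O^N\mid T)
\]
for its conditional total correlation. The erasure channel $\mathcal E_\eta$ retains its input with probability $\eta$ and otherwise outputs $\bot$. The letters $c,C$ denote positive constants that depend only on the reference channel and may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$.

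\section{Problem Definition and Main Results}\label{sec:model}
\subsection{Channel Model and Achievable Regions}
A two-user discrete memoryless interference channel $W$ has input alphabets $\X_i$ with $|\X_i|\ge2$, output alphabets $\Y_i$, and receiver marginals $W_i(y_i\mid x_1,x_2)$, $i=1,2$. The messages are independent and uniform, and there is no feedback, cooperation, or cost constraint. Let $\mathcal C(W)$ be the capacity region under vanishing average error probability.

Let $\mathcal R_1(W)$ be the set of nonnegative pairs satisfying
\begin{equation}\label{eq:R1}
 R_1\le I(X_1;Y_1\mid U),\qquad
 R_2\le I(U;Y_1)+I(X_2;Y_2\mid U)
\end{equation}
for some law $p(x_1)p(u,x_2)$ with $|\mathcal U|\le|\X_2|$. Define $\mathcal R_2(W)$ by exchanging the users. The TIN region with time sharing, $\mathcal R_{\rm TIN}(W)$, is the convex hull of the pairs in \eqref{eq:R1} with $U$ constant. The single-letter HK region, with time sharing, is denoted by $\mathcal R_{\rm HK}(W)$.

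\subsection{Strictly Regular Product Channels}
The reference $V$ consists of two links $V_i(y_i\mid x_i)$. As in \cite{Qu}, it is \emph{regular} if both matrices are strictly positive and have full row rank, and perturbations are measured by
\[
 d(W,V)=\max_{i,x_1,x_2}\frac12\sum_{y_i}
 \bigl|W_i(y_i\mid x_1,x_2)-V_i(y_i\mid x_i)\bigr|.
\]
A regular link has capacity $\Cp_i>0$. By strict concavity, its capacity-achieving input $p_i^*$ is unique. It is characterized by
\begin{equation}\label{eq:KKT}
 \KL\bigl(V_i(\cdot\mid x)\,\|\,p_i^*V_i\bigr)\le\Cp_i,\qquad x\in\X_i,
\end{equation}
with equality for every \emph{used} symbol, meaning every $x$ with $p_i^*(x)>0$.

\begin{definition}[Strictly regular product channel]
A regular reference is \emph{strictly regular} if, for both links, \eqref{eq:KKT} is strict at every unused symbol.
\end{definition}

The condition is vacuous if all symbols are used, as happens for binary inputs. It is open, and the set of used symbols is locally constant, because $p_i^*$ is continuous in $V_i$. It is dense among regular references, since moving an unused row slightly toward $p_i^*V_i$ makes its inequality strict without changing $p_i^*$.

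\subsection{A Code-Dependent Genie Bound}
Let $X_1^N$ and $X_2^N$ be independent sequences with arbitrary laws. Let $B_{i,t}$ be the channel from $X_{i,t}$ to $Y_{i,t}$ obtained by averaging $W_i$ over the time-$t$ marginal of the other input. Pass each $X_{i,t}$ independently through $B_{i,t}$ and then through $\mathcal E_{1/2}$, and let $\Theta_i$ be the total correlation of the resulting sequence. The following variant of the genie bound of \cite{Qu} is proved in the Appendix.

\begin{lemma}[Code-dependent genie bound]\label{lem:genie}
For every regular $V$ there is a constant $C_0$ such that, if $d(W,V)\le\eps$ and $\eps$ is sufficiently small, then for $\{i,j\}=\{1,2\}$,
\begin{equation}\label{eq:genie}
 I(X_i^N;Y_i^N)\le\sum_tI(X_{i,t};Y_{i,t})-\Theta_i+C_0\eps\,\Theta_j.
\end{equation}
\end{lemma}

This lemma settles the weights $C_0\eps\le\lambda\le1$. The rest of the converse deals with smaller weights.

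\subsection{The Capacity Region}
\begin{theorem}[Local optimality of HK coding]\label{thm:main}
Let $V$ be a strictly regular two-user product channel. There is $\eps_0>0$ such that every $W$ on the same alphabets with $d(W,V)\le\eps_0$ satisfies
\begin{equation}\label{eq:main}
 \mathcal C(W)=\mathcal R_{\rm HK}(W)
 =\conv\bigl(\mathcal R_1(W)\cup\mathcal R_2(W)\bigr).
\end{equation}
Moreover, for every $\lambda\in[0,1]$, the maximum of $R_1+\lambda R_2$ over $\mathcal C(W)$ is
\begin{equation}\label{eq:h}
 h_\lambda=\max_{p(x_1)p(u,x_2)}
 \bigl\{I(X_1;Y_1\mid U)+\lambda I(U;Y_1)+\lambda I(X_2;Y_2\mid U)\bigr\},
\end{equation}
and the same holds with the users exchanged.
\end{theorem}

\begin{corollary}[Gain over TIN]\label{cor:gap}
In the setting of Theorem~\ref{thm:main}, let $d(W,V)\le\eps\le\eps_0$ and $\lambda\in[0,1]$. The maxima of $R_1+\lambda R_2$ over $\mathcal C(W)$ and over $\mathcal R_{\rm TIN}(W)$ differ by at most $C\eps^4$, and they coincide if $\lambda\ge C\eps^2$.
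\end{corollary}

\begin{theorem}[When rate splitting is needed]\label{thm:tin}
Let $V$ be a strictly regular two-user product channel. Then $\mathcal C(W)=\mathcal R_{\rm TIN}(W)$ for all $W$ in some neighborhood of $V$ if and only if $|\Y_1|=|\Y_2|=2$.
\end{theorem}

\begin{theorem}[Regularity alone is insufficient]\label{thm:counter}
There is a regular two-user product channel every neighborhood of which contains a channel $W$ with $\mathcal R_{\rm HK}(W)\ne\mathcal C(W)$.
\end{theorem}

\section{Proofs of the Main Results}\label{sec:proof}
We first record some perturbation estimates and study how the objective in \eqref{eq:h} changes when its auxiliary variable is refined. We then extract a common layer from an arbitrary input law and use it to bound the two rates. The last two subsections prove Corollary~\ref{cor:gap} and Theorems~\ref{thm:tin} and~\ref{thm:counter}.

Until the last subsection, $V$ is strictly regular, $d(W,V)\le\eps$, and $\eps>0$ is sufficiently small in terms of $V$. No constant depends on $\lambda$, on the blocklength, or on the input laws.

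\subsection{Elementary Estimates and Achievability}
Every average of $W_i$ over the interfering input is within $C\eps$ of $V_i$. Its entries and its smallest row singular value are therefore at least $c$. We repeatedly use the fact that $\KL(P\|Q)\asymp\|P-Q\|^2$ for distributions whose entries are at least $c$.

\begin{lemma}[Simulating a weak channel]\label{lem:sim}
Let $B$ be an average of $W_i$ as above. Let $K$ be a channel with the same input alphabet whose rows are within $C\eps$ of a distribution $\pi$ with entries at least $c$. There is a constant $C'$ such that, for $C'\eps\le\eta\le1$, the channel $K$ is a degraded version of $B$ followed by $\mathcal E_\eta$.
\end{lemma}
\begin{proof}
The matrix $R=B^{\mathsf T}(BB^{\mathsf T})^{-1}$ has bounded norm and satisfies $BR=I$. On an erasure, draw the output from $\pi$. On a symbol $z$, draw it from $\pi$ plus row $z$ of $\eta^{-1}R(K-\mathbf1\pi)$. That row sums to zero and has entries $O(\eps/\eta)$, so this is a distribution if $C'$ is large. The composite channel is $\mathbf1\pi+BR(K-\mathbf1\pi)=K$.
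\end{proof}

Under any law $p(x_1)p(u,x_2)$, Lemma~\ref{lem:sim} with $\eta=1$ shows that the channel $X_2\to Y_1$ is degraded with respect to $X_2\to Y_2$. Hence $I(U;Y_1)\le I(U;Y_2)$. Let user~2 employ a superposition code with cloud rate below $I(U;Y_1)$. Both receivers can decode the cloud first and then their own codewords. This is an instance of the HK scheme, and it achieves \eqref{eq:R1}. Thus
\begin{equation}\label{eq:inner}
 \conv\bigl(\mathcal R_1(W)\cup\mathcal R_2(W)\bigr)
 \subseteq\mathcal R_{\rm HK}(W)\subseteq\mathcal C(W).
\end{equation}

From now on we write $X,S,Y,A$ for $X_1,X_2,Y_1,Y_2$. By Fano's inequality, the converse will follow from
\begin{equation}\label{eq:goal}
 I(X^N;Y^N)+\lambda I(S^N;A^N)\le Nh_\lambda
\end{equation}
for all $N$, all independent $X^N,S^N$, and all $0<\lambda\le1$.

\subsection{The Single-Letter Objective}\label{sub:single}
Fix a distribution $p$ on $\X_1$, and let $B$ be $W_2$ averaged over $p$. For a real vector $a$ on $\X_2$, put
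\[
 K_a(y\mid x)=\sum_sa(s)W_1(y\mid x,s),\qquad q_a=pK_a.
\]
For probability vectors $a,b$, define
\begin{align*}
 \Lambda_a(x,y)&=\frac{K_a(y\mid x)}{q_a(y)},&
 \phi(a)&=I(p;K_a),\\
 \ell_b(s)&=\sum_{x,y}p(x)W_1(y\mid x,s)\ln\Lambda_b(x,y),&
 \beta(a,b)&=\phi(a)-a\ell_b.
\end{align*}
Here $a\ell_b=\sum_sa(s)\ell_b(s)$, so that $\phi(a)=a\ell_a$. We have $\beta(a,b)=\sum_yq_a(y)\beta_y(a,b)$, where
\begin{equation}\label{eq:betay}
 \beta_y(a,b)=\sum_xp(x)\Lambda_a(x,y)\ln\frac{\Lambda_a(x,y)}{\Lambda_b(x,y)}
 \asymp\sum_xp(x)\bigl(\Lambda_a(x,y)-\Lambda_b(x,y)\bigr)^2.
\end{equation}
The comparison holds because $\sum_xp(x)\Lambda_a(x,y)=1$, the values of $\Lambda_a$ lie in $[c,C]$, and $z\ln(z/z')-z+z'\asymp(z-z')^2$ on that interval.

Let $\|f\|_p^2=\sum_{x,y}p(x)f(x,y)^2$, and define a linear map $M_b$ by
\[
 (M_ba)(x,y)=K_a(y\mid x)-q_a(y)\Lambda_b(x,y).
\]
For a probability vector $a$ this equals $q_a(\Lambda_a-\Lambda_b)$. Hence $M_bb=0$ and
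\begin{equation}\label{eq:beta}
 \beta(a,b)\asymp\|\Lambda_a-\Lambda_b\|_p^2
 \asymp\|\ln(\Lambda_a/\Lambda_b)\|_p^2\asymp\|M_ba\|_p^2.
\end{equation}
In particular, $\sqrt\beta$ is symmetric and obeys the triangle inequality up to constant factors.

Now let $a,b,b'$ be finitely valued random probability vectors. Say that $a$ \emph{refines} $b$ if $b=\E[a\mid\F]$ for some $\sigma$-field $\F$. If $b'$ is $\F$-measurable, linearity of $a\mapsto a\ell_{b'}$ gives
\begin{equation}\label{eq:pyth}
 \E\beta(a,b)=\E\phi(a)-\E\phi(b),\qquad
 \E\beta(a,b')=\E\beta(a,b)+\E\beta(b,b').
\end{equation}
The objective in \eqref{eq:h} depends on $U$ only through the law of $a=P_{S|U}$. It equals
\[
 J(p,a)=\E[\phi(a)+\lambda g(a)]+\lambda H(q_{\E a}),\qquad
 g(a)=I(a;B)-H(q_a).
\]
Every finitely supported law of $a$ arises from some $U$. By the Fenchel--Carath\'eodory theorem, $|\X_2|$ values suffice to attain the maximum. Therefore the \emph{deficit}
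\[
 \gamma(a)=h_\lambda-J(p,a)
\]
is nonnegative for every random $a$. Only the law of $a$ enters here. Thus $\gamma(a)\ge0$ also for the posteriors used below that are correlated with the input of user~1.

\begin{lemma}[Properties of the deficit]\label{lem:single}
The following statements hold.
\begin{enumerate}
\item[(a)] If $a$ refines $b$, then
\[
 \gamma(a)-\gamma(b)+\E\beta(a,b)\asymp\lambda\,\E\|a-b\|^2.
\]
\item[(b)] There is a constant $C_1$ with the following property. Call $s$ \emph{remote from} $a$ if $\beta([s],a)>C_1\lambda$. Then
\[
 \E\sum_{s\text{ remote from }a}a(s)\,\beta([s],a)\le C\gamma(a).
\]
\item[(c)] There is an open $\ell_1$ ball $\mathcal N$ about $p_1^*$ in the simplex, depending only on $V$, such that for $p\in\mathcal N$ and $\lambda\le C_0\eps$, every used symbol has $p(x)\ge c$, and every random $a$ satisfies
\[
 \sum_{x\text{ unused}}p(x)\le C\gamma(a).
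\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:pyth}, the left side is $\lambda\E[g(b)-g(a)]$. The second derivative of $g$ in a zero-sum direction $z$ is
\[
 -\sum_{y_2}\frac{(zB)(y_2)^2}{(aB)(y_2)}+\sum_y\frac{q_z(y)^2}{q_a(y)}.
\]
The first sum is comparable to $\|z\|^2$, and the second is at most $C\eps^2\|z\|^2$. Taylor's formula at $b$ gives the claim.

(b) Fix $s$, and let $E_s$ be the event that $s$ is remote from $a$. Refine $a$ to $a'$ by drawing $S\sim a$ and, on $E_s$ only, revealing whether $S=s$. Then
\[
 \E\beta(a',a)\ge\E\bigl[a(s)\beta([s],a)\mathbf1_{E_s}\bigr],\qquad
 \E\|a'-a\|^2\le2\,\E\|a'-a\|_1\le8\,\E[a(s)\mathbf1_{E_s}].
\]
Part (a) and $\gamma(a')\ge0$ give $\E\beta(a',a)\le\gamma(a)+C\lambda\E[a(s)\mathbf1_{E_s}]$. For $C_1\ge2C$, it follows that $\E[a(s)\beta([s],a)\mathbf1_{E_s}]\le2\gamma(a)$. Sum over $s$.

(c) Fix a used symbol $x_0$. By strict regularity, on a small ball $\mathcal N$ the derivative of $I(p;V_1)$ in the direction $[x_0]-[x]$ is at least $c$ for every unused $x$. The corresponding derivative of $J(p,a)$ differs from it by $O(\eps+\lambda)$. Move all the unused mass of $p$ to $x_0$. This path does not increase the $\ell_1$ distance to $p_1^*$, so $J$ grows by at least $c/2$ times the mass moved. The final value is at most $h_\lambda$.
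\end{proof}

\subsection{Extraction of a Common Layer}\label{sub:layer}
\subsubsection{Two reductions}
If $C_0\eps\le\lambda\le1$, add the two inequalities \eqref{eq:genie} with weights $1$ and $\lambda$. The coefficients of $\Theta_1$ and $\Theta_2$ are nonpositive, so \eqref{eq:goal} follows. We may thus assume
\begin{equation}\label{eq:smalllambda}
 0<\lambda<C_0\eps.
\end{equation}

Let $p_t$ be the law of $X_t$. By the chain rule, deleting the coordinates with $p_t\notin\mathcal N$ from all four sequences reduces the left side of \eqref{eq:goal} by at most
\[
 \sum_{t:\,p_t\notin\mathcal N}\bigl[I(X_t,S_t;Y_t)+\lambda\ln|\Y_2|\bigr].
\]
Since $p_1^*$ is the unique maximizer of $I(p;V_1)$, each summand is at most $\Cp_1-c+C\eps$. This is less than $h_\lambda$, because $h_\lambda\ge\Cp_1-C\eps$. We may therefore also assume that $p_t\in\mathcal N$ for every $t$.

Whenever $\phi,\beta,\gamma,\Lambda,\ell,M$, or $q$ is applied to a posterior of $S_t$, it is understood to be defined with $p=p_t$.

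\subsubsection{The variational problem}
Set
\[
 k=\lceil\eps^{-1/2}\rceil,\qquad\eta=\frac1{4k},\qquad\theta=k^{-1/2}.
\]
Among all finitely valued random variables $U$ jointly distributed with $S^N$, choose one that minimizes
\begin{equation}\label{eq:IB}
 \lambda I(U;S^N)-\theta\sum_t\E\phi(P_{S_t|U}).
\end{equation}
This functional is the average of a continuous function of the posterior $P_{S^N|U}$, whose mean is fixed. The minimum is therefore attained, by Carath\'eodory's theorem. We generate $U$ from $S^N$ with fresh randomness, so that $(U,S^N)$ is independent of $X^N$.

\subsubsection{Auxiliary observations}
Let $Z_t$ be the output of $B_{2,t}$ on input $S_t$, generated with fresh randomness. Let $L^N$ be i.i.d.\ labels, independent of these variables, with $\Pr\{L_t=j\}=\eta$ for $1\le j\le k$ and $\Pr\{L_t=0\}=3/4$. Put
\[
 G_t=\begin{cases}Z_t,&L_t=1,\\ \bot,&\text{otherwise},\end{cases}
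 \qquad
 \widehat G_t=\begin{cases}Z_t,&L_t\ge1,\\ \bot,&\text{otherwise}.\end{cases}
\]
Since $\eta\asymp\sqrt\eps$, Lemma~\ref{lem:sim}, applied for each value of $X_t$, lets us generate $Y_t$ from $(X_t,G_t)$ and fresh randomness. We adopt this coupling, which leaves the law of $(U,X^N,S^N,Y^N)$ unchanged.

Let $Q_t=(G^{t-1},Y_{t+1}^N)$. For any random variables $T,F$, telescoping gives the Csisz\'ar--K\"orner identity
\begin{equation}\label{eq:CK}
 I(T;Y^N\mid F)-I(T;G^N\mid F)
 =\sum_t\bigl[I(T;Y_t\mid F,Q_t)-I(T;G_t\mid F,Q_t)\bigr].
\end{equation}
We use six posteriors of $S_t$:
\begin{equation}\label{eq:posteriors}
\begin{aligned}
 m_t&=P_{S_t|U},&\quad \mu_t&=P_{S_t|U,Q_t},&\quad
 v_t&=P_{S_t|U,G_{-t}},&\quad w_t&=P_{S_t|U,\widehat G_{-t}},\\
 &&\bar\mu_t&=P_{S_t|Q_t},&\bar v_t&=P_{S_t|G_{-t}}.
\end{aligned}
\end{equation}
Because $X^N$ is independent of $(U,S^N,Z^N,L^N)$, we have the Markov chain
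\begin{equation}\label{eq:markov}
 (U,S^N)-\widehat G_{-t}-G_{-t}-Q_t.
\end{equation}
Hence each posterior in the first row of \eqref{eq:posteriors} refines those to its left. Also, $\mu_t$ refines $\bar\mu_t$ and $v_t$ refines $\bar v_t$.

\subsubsection{The total deficit}
Define the random array
\[
 e_t(x,y)=\Pr\{X_t=x,Y_t=y\mid U,Q_t\}-p_t(x)K_{\mu_t}(y\mid x)
\]
and the nonnegative quantities
\begin{align*}
 \Gamma&=\sum_t\gamma(m_t),&
 \sigma&=\sum_t\E\|w_t-m_t\|^2,&
 r&=\sum_t\E\beta(\mu_t,\bar\mu_t),\\
 \kappa&=\sum_t\E\|e_t\|^2,&
 \Sigma&=\Gamma+\lambda\sigma+r+\kappa,&
 \zeta&=\sum_t\E\beta(v_t,m_t).
\end{align*}
We will show that the left side of \eqref{eq:goal} is at most $Nh_\lambda-c\Sigma$. The quantity $\zeta$ is the main error term. By \eqref{eq:pyth},
\begin{equation}\label{eq:mumu}
 \sum_t\E\beta(\mu_t,m_t)\le\zeta.
\end{equation}

\begin{lemma}[Terms controlled by the deficit]\label{lem:book}
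For $a_t=\mu_t$, $v_t$, or $w_t$,
\begin{equation}\label{eq:book1}
 \sum_t\bigl[\gamma(a_t)+\E\beta(a_t,m_t)\bigr]\le C\Sigma.
\end{equation}
Furthermore,
\begin{align}
 &\lambda\sum_t\E\|\mu_t-\bar\mu_t\|^2\le C\Sigma,\label{eq:book2}\\
 &\sum_t\bigl[\E\beta(v_t,\bar v_t)+\gamma(\bar v_t)
 +\lambda\E\|v_t-\bar v_t\|^2\bigr]\le C\Sigma.\label{eq:book3}
\end{align}
\end{lemma}
\begin{proof}
Jensen's inequality gives $\sum_t\E\|a_t-m_t\|^2\le\sigma$, so Lemma~\ref{lem:single}(a) for the pair $(a_t,m_t)$ proves \eqref{eq:book1}. The same lemma for $(\mu_t,\bar\mu_t)$, together with $\gamma(\bar\mu_t)\ge0$, proves \eqref{eq:book2}.

By \eqref{eq:markov}, $\E[v_t\mid G_{-t},Q_t]=\bar v_t$. Thus \eqref{eq:pyth} and \eqref{eq:beta} give
\[
 \E\beta(v_t,\bar v_t)\le\E\beta(v_t,\bar\mu_t)
 \le C\,\E\bigl[\beta(v_t,m_t)+\beta(\mu_t,m_t)+\beta(\mu_t,\bar\mu_t)\bigr].
\]
This bounds the first term of \eqref{eq:book3}. Lemma~\ref{lem:single}(a) for $(v_t,\bar v_t)$ then bounds the other two.
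\end{proof}

\subsection{Two Consequences of Minimality}
The first consequence is that, once $U$ is known, the sparse observation $G_{-t}$ says little more about $S_t$ that is useful to receiver~1.

\begin{lemma}[Residual correlation]\label{lem:residual}
We have $\zeta\le Ck^{-1/8}\Sigma$.
\end{lemma}
\begin{proof}
For $1\le j\le k$, let $\A_j=\{t:L_t=j\}$, and let $\F_j$ be generated by $(U,L^N,Z_{\A_j})$. Let $\F_*$ be generated by all the $\F_j$. For $j\in\{1,\ldots,k,*\}$, set
\[
 \xi^j_t=\mathbf1\{L_t=0\}\,M_{m_t}P_{S_t|\F_j}.
\]
Regard $\xi^j=(\xi_t^j)_t$ as a vector in the inner-product space with $\|\xi\|_{\mathcal H}^2=\sum_t\E\|\xi_t\|_{p_t}^2$.

On the event $L_t=0$, the posteriors of $S_t$ given $\F_1$ and $\F_*$ are $v_t$ and $w_t$. This event is independent of $(m_t,v_t,w_t)$. By \eqref{eq:beta} and \eqref{eq:book1},
\begin{equation}\label{eq:xinorm}
 \|\xi^1\|_{\mathcal H}^2\asymp\zeta,\qquad
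 \|\xi^*\|_{\mathcal H}^2\le C\Sigma.
\end{equation}
The map $M_{m_t}$ is linear and determined by $U$, so $\xi^j=\E[\xi^*\mid\F_j]$. In particular, $\|\xi^j\|_{\mathcal H}^2\le C\Sigma$.

We show that $\xi^1$ and $\xi^2$ are nearly orthogonal. Using fresh randomness, draw $Z'$ from the conditional law of $Z_{\A_2}$ given $\F_1$. Comparing $U$ with $U^\circ=(U,L^N,Z')$ in \eqref{eq:IB} and using \eqref{eq:pyth}, we get
\begin{align}
 \theta\sum_t\E\beta(P_{S_t|U^\circ},m_t)
 &\le\lambda I(Z';S^N\mid U,L^N)\nonumber\\
 &\le\lambda I(Z_{\A_2};Z_{\A_1}\mid U,L^N)\nonumber\\
 &\le\lambda\eta\sum_tI(Z_t;\widehat G_{-t}\mid U)
 \le\frac{C\lambda\sigma}{k}.\label{eq:competitor}
\end{align}
The second inequality is data processing. For the third, expand over $t\in\A_1$ by the chain rule and bound each term by the information in all the other retained coordinates. The last uses $I(Z_t;\widehat G_{-t}\mid U)\asymp\E\|w_t-m_t\|^2$.

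Now $P_{S_t|U^\circ}=\E[P_{S_t|\F_1}\mid U^\circ]$, and $(U,L^N,Z_{\A_1},Z')$ has the same law as $(U,L^N,Z_{\A_1},Z_{\A_2})$. Hence \eqref{eq:beta} and \eqref{eq:competitor} imply
\[
 \bigl\|\E[\xi^1\mid\F_2]\bigr\|_{\mathcal H}^2
 \le\frac{C\lambda\sigma}{k\theta}\le Ck^{-1/2}\Sigma.
\]
Since $\xi^2$ is $\F_2$-measurable, Cauchy--Schwarz gives $|\langle\xi^1,\xi^2\rangle|\le Ck^{-1/4}\Sigma$.

The labels $1,\ldots,k$ play symmetric roles, so the average $\bar\xi=k^{-1}\sum_{j=1}^k\xi^j$ satisfies $\|\bar\xi\|_{\mathcal H}^2\le C(k^{-1}+k^{-1/4})\Sigma$. Each $\xi^j$ is an orthogonal projection of $\xi^*$, and therefore
\[
 \|\xi^1\|_{\mathcal H}^2=\langle\bar\xi,\xi^*\rangle\le Ck^{-1/8}\Sigma.
\]
The lemma follows from \eqref{eq:xinorm}.
\end{proof}

The second consequence is that $G^N$ reveals nearly all the information that $S^N$ has about $U$.

\begin{lemma}[Learnability of the common layer]\label{lem:learn}
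We have $\lambda\,[I(U;S^N)-I(U;G^N)]\le C\theta\Sigma$.
\end{lemma}
\begin{proof}
Using fresh randomness, draw $U'$ from $P_{U|G^N}$. Let $m_t'$ be the same function of $U'$ as $m_t$ is of $U$. Data processing gives $I(U';S^N)\le I(U;G^N)$. Since $\beta\ge0$, we also have $\E\phi(P_{S_t|U'})\ge\E\ell_{m_t'}(S_t)$. Comparing $U$ with $U'$ in \eqref{eq:IB} yields
\begin{equation}\label{eq:Tt}
 \lambda\,[I(U;S^N)-I(U;G^N)]\le\theta\sum_tT_t,\qquad
 T_t=\E\bigl[\ell_{m_t}(S_t)-\ell_{m_t'}(S_t)\bigr].
\end{equation}

\emph{Reduction to quadratic terms:} Fix $t$ and omit it from $p_t$ and from the posteriors. Put
\[
 v^+=P_{S_t|U,G^N},\qquad\bar v^+=P_{S_t|G^N},\qquad z=v^+-\bar v^+.
\]
Given $(U,U',G^N)$, the law of $S_t$ is $v^+$. Moreover, $\E[\bar v^+(\ell_m-\ell_{m'})]=0$, because $U$ and $U'$ have the same law given $G^N$. Thus $T_t=\E[z(\ell_m-\ell_{m'})]$. Substituting $K_z=M_{\bar v}z+q_z\Lambda_{\bar v}$ gives
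\[
 z(\ell_m-\ell_{m'})
 =\sum_{x,y}p(x)(M_{\bar v}z)(x,y)\ln\frac{\Lambda_m(x,y)}{\Lambda_{m'}(x,y)}
 +\sum_yq_z(y)\bigl[\beta_y(\bar v,m')-\beta_y(\bar v,m)\bigr].
\]
The pairs $(m,\bar v)$ and $(m',\bar v)$ have the same law. By \eqref{eq:betay} and \eqref{eq:beta},
\begin{equation}\label{eq:Tbound}
 T_t\le C\,\E\bigl[\|M_{\bar v}z\|_p^2+\beta(m,\bar v)\bigr]
 \le C\,\E\bigl[\|M_{\bar v}z\|_p^2+\beta(v,m)+\beta(v,\bar v)\bigr].
\end{equation}

\emph{The effect of the time-$t$ observation:} If $G_t=\bot$, then $z=v-\bar v$ and $\|M_{\bar v}z\|_p^2\le C\beta(v,\bar v)$.

Otherwise, $v^+$ and $\bar v^+$ are Bayes updates of $v$ and $\bar v$ by the same likelihood, whose entries lie in $[c,1]$. Hence $\|z\|\le C\|v-\bar v\|$. Expand $z=\sum_sz(s)[s]$, and use $z(s)^2\le v^+(s)+\bar v^+(s)$ for the symbols remote from $\bar v$:
\[
 \|M_{\bar v}z\|_p^2\le C\sum_sz(s)^2\beta([s],\bar v)
 \le C\lambda\|v-\bar v\|^2
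 +C\sum_{s\text{ remote from }\bar v}\bigl(v^+(s)+\bar v^+(s)\bigr)\beta([s],\bar v).
\]
Both $v^+$ and $\bar v^+$ have conditional mean $\bar v$ given $G_{-t}$. By Lemma~\ref{lem:single}(b), the last sum has expectation at most $C\gamma(\bar v)$.

Inserting the two cases into \eqref{eq:Tbound}, we obtain
\[
 T_t\le C\bigl\{\E\beta(v,m)+\E\beta(v,\bar v)
 +\lambda\E\|v-\bar v\|^2+\gamma(\bar v)\bigr\}.
\]
Lemma~\ref{lem:book} gives $\sum_tT_t\le C\Sigma$, and \eqref{eq:Tt} finishes the proof.
\end{proof}

\subsection{Bounds on the Two Rates}
\begin{lemma}[Rate of user 1]\label{lem:user1}
We have
\[
 I(X^N;Y^N)\le\sum_tI(X_t;Y_t\mid U)-c(r+\kappa)+C\zeta+C\eps\Gamma.
\]
\end{lemma}
\begin{proof}
\emph{A bound with optional conditioning:} Let $F$ be either $U$ or a constant, and write
\[
 a=P_{S_t|F,Q_t},\qquad\nu=P_{S_t|F,Q_t,X^N},\qquad P=P_{Y_t|F,Q_t}.
\]
Thus $a=\mu_t$ or $a=\bar\mu_t$, respectively. Given $(F,Q_t,X^N)$, the law of $Y_t$ is $K_\nu(\cdot\mid X_t)$. Therefore
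\begin{align*}
 I(X^N;Y_t\mid F,Q_t)
 &=\E\ln\Lambda_a(X_t,Y_t)
 +\E\KL\bigl(K_\nu(\cdot\mid X_t)\|K_a(\cdot\mid X_t)\bigr)-\E\KL(P\|q_a)\\
 &\le\E\ln\Lambda_a(X_t,Y_t)+C\eps^2\E\|\nu-a\|^2-c\,\E\|P-q_a\|^2,\\
 I(X^N;G_t\mid F,Q_t)&=\eta\,\E\KL(\nu B_{2,t}\|aB_{2,t})\ge c\eta\,\E\|\nu-a\|^2.
\end{align*}
Since $I(X^N;G^N\mid F)=0$ and $\eta\asymp\sqrt\eps$, identity \eqref{eq:CK} gives
\begin{equation}\label{eq:path}
 I(X^N;Y^N\mid F)\le\sum_t\E\bigl[\ln\Lambda_a(X_t,Y_t)
 -c\|P-q_a\|^2-c\eta\|\nu-a\|^2\bigr].
\end{equation}

For $F=U$, the negative terms dominate $\kappa$. To see this, let $p'=P_{X_t|U,Q_t}$ and write
\[
 e_t(x,y)=(p'(x)-p_t(x))K_a(y\mid x)+e'(x,y),
\]
where
\[
 e'(x,y)=\E\bigl[\mathbf1\{X_t=x\}K_{\nu-a}(y\mid x)\mid U,Q_t\bigr],
 \qquad\E\|e'\|^2\le C\eps^2\E\|\nu-a\|^2.
\]
Summing over $x$ gives $P-q_a=(p'-p_t)K_a+\sum_xe'(x,\cdot)$. The smallest row singular value of $K_a$ is at least $c$, so $\|e_t\|\le C(\|P-q_a\|+\|e'\|)$. The negative terms in \eqref{eq:path} thus sum to at most $-c\kappa$.

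\emph{Comparison with the common layer:} Given $U$, the pair $(X_t,S_t)$ has law $p_t\otimes m_t$. Hence $\E\ln\Lambda_{m_t}(X_t,Y_t)=I(X_t;Y_t\mid U)$. Conditioning on $(U,Q_t)$ gives, for either choice of $a$,
\[
 \E\ln\frac{\Lambda_a(X_t,Y_t)}{\Lambda_{m_t}(X_t,Y_t)}
 =\E\Bigl[\beta(\mu_t,m_t)-\beta(\mu_t,a)
 +\sum_{x,y}e_t(x,y)\ln\frac{\Lambda_a(x,y)}{\Lambda_{m_t}(x,y)}\Bigr].
\]
Used symbols have $p_t(x)\ge c$. By \eqref{eq:beta}, their contribution to the last sum is at most
\[
 C\|e_t\|\bigl(\sqrt{\beta(\mu_t,m_t)}+\sqrt{\beta(\mu_t,a)}\bigr).
\]
For an unused symbol, the logarithm is $O(\eps)$ and $\E\sum_y|e_t(x,y)|\le2p_t(x)$. By Lemma~\ref{lem:single}(c), the unused symbols contribute at most $C\eps\gamma(m_t)$ in expectation. This is the only step of the converse that needs strictness in \eqref{eq:KKT}.

\emph{Combining the two choices:} Let $\Phi=\sum_tI(X_t;Y_t\mid U)$. Independence of $U$ and $X^N$ gives $I(X^N;Y^N)\le I(X^N;Y^N\mid U)$. Using \eqref{eq:mumu} and Cauchy--Schwarz, the choice $F=U$ yields
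\[
 I(X^N;Y^N)\le\Phi+\zeta+C\sqrt{\kappa\zeta}-c\kappa+C\eps\Gamma
 \le\Phi-c\kappa+C\zeta+C\eps\Gamma.
\]
The choice of constant $F$ yields
\[
 I(X^N;Y^N)\le\Phi+\zeta-r+C\sqrt\kappa(\sqrt\zeta+\sqrt r)+C\eps\Gamma
 \le\Phi-\tfrac12r+C\kappa+C\zeta+C\eps\Gamma.
\]
Take a convex combination that gives the second bound a sufficiently small constant weight.
\end{proof}

\begin{lemma}[Rate of user 2]\label{lem:user2}
We have
\[
 \lambda I(S^N;A^N)\le\lambda\sum_t\bigl[I(U;Y_t)+I(S_t;A_t\mid U)\bigr]
 -c\lambda\sigma+C\theta\Sigma.
\]
\end{lemma}
\begin{proof}
The Markov chain $U-S^N-A^N$ gives
\begin{equation}\label{eq:split}
 I(S^N;A^N)\le I(U;S^N)+I(S^N;A^N\mid U).
\end{equation}
Since $P_{Y_t|U,Q_t}-q_{m_t}=q_{\mu_t-m_t}+\sum_xe_t(x,\cdot)$, we also have
\begin{equation}\label{eq:TCY}
 \TC(Y^N\mid U)\le\sum_tI(Y_t;Q_t\mid U)\le C(\kappa+\eps^2\sigma).
\end{equation}
With \eqref{eq:smalllambda}, this shows that $\lambda\TC(Y^N\mid U)\le C\eps\Sigma$.

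\emph{The common layer:} By \eqref{eq:CK},
\[
 I(U;G^N)-I(U;Y^N)\le\sum_tI(U;G_t\mid Q_t)
 \le C\eta\sum_t\E\|\mu_t-\bar\mu_t\|^2.
\]
Subadditivity of entropy gives $I(U;Y^N)\le\sum_tI(U;Y_t)+\TC(Y^N\mid U)$. Combine these bounds with Lemma~\ref{lem:learn}, \eqref{eq:book2}, and \eqref{eq:TCY}. As $\eps,\eta\le\theta$, we obtain
\begin{equation}\label{eq:common}
 \lambda I(U;S^N)\le\lambda\sum_tI(U;Y_t)+C\theta\Sigma.
\end{equation}

\emph{The private layer:} Given $U=u$, the inputs are still independent and $B_{2,t}$ is unchanged. Apply Lemma~\ref{lem:genie} for each $u$, and let $\Theta_1,\Theta_2$ now denote the averages over $u$. We have
\[
 I(X^N;Y^N\mid U)-\sum_tI(X_t;Y_t\mid U)\ge-\TC(Y^N\mid U),
\]
so the inequality for user~1 implies $\Theta_1\le\TC(Y^N\mid U)+C_0\eps\Theta_2$. The inequality for user~2 then gives
\begin{equation}\label{eq:private}
 I(S^N;A^N\mid U)\le\sum_tI(S_t;A_t\mid U)-\tfrac12\Theta_2+C_0\eps\TC(Y^N\mid U).
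\end{equation}
Here $\Theta_2$ is the average of $\TC(Z_{\A}\mid U)$ over a random set $\A$ that contains each coordinate independently with probability $1/2$. Split $\A$ into $\A'$ and $\A''$ by fair coins. Listing $\A'$ first in the chain rule gives $\TC(Z_{\A}\mid U)\ge\sum_{t\in\A''}I(Z_t;Z_{\A'}\mid U)$. Averaging over the sets,
\[
 \Theta_2\ge\frac14\sum_tI(Z_t;\widehat G_{-t}\mid U)\ge c\sigma.
\]
Substituting \eqref{eq:common} and \eqref{eq:private} into \eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
By the definition of $\Gamma$,
\[
 \sum_t\bigl[I(X_t;Y_t\mid U)+\lambda I(U;Y_t)+\lambda I(S_t;A_t\mid U)\bigr]=Nh_\lambda-\Gamma.
\]
Lemmas~\ref{lem:residual}, \ref{lem:user1}, and~\ref{lem:user2} therefore give
\[
 I(X^N;Y^N)+\lambda I(S^N;A^N)
 \le Nh_\lambda-\bigl[c-C(k^{-1/8}+\theta+\eps)\bigr]\Sigma.
\]
The bracket is positive once $\eps$ is below a threshold depending only on $V$. This proves \eqref{eq:goal}, and hence \eqref{eq:h}; the case $\lambda=0$ follows by continuity. Exchanging the users covers the remaining nonnegative weights. The outer two sets in \eqref{eq:inner} are compact, convex, and closed under decreasing a rate, and their support functions agree in every nonnegative direction. They are therefore equal.
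\end{proof}

\subsection{When Rate Splitting Is Needed}
Let $\delta=\max_{s,s'}\|K_{[s]}-K_{[s']}\|$, so that $\delta\le C\eps$. Let $f(p,a)=\phi(a)+\lambda I(a;B)$ be the TIN objective, and let $f^*$ be its maximum. For random $a=P_{S|U}$,
\begin{equation}\label{eq:JF}
 J(p,a)=\E f(p,a)+\lambda I(U;Y)\le\E f(p,a)+C\lambda\delta^2\,\E\|a-\E a\|^2.
\end{equation}

\subsubsection{Proof of Corollary~\ref{cor:gap}}
By \eqref{eq:beta}, $\beta(a,b)\le C\delta^2\|a-b\|^2$. Lemma~\ref{lem:single}(a) with $b=\E a$ then shows that there is a constant $C_2$ such that $J(p,a)\le J(p,\E a)\le f^*$ whenever $\lambda\ge C_2\delta^2$. For $\lambda<C_2\delta^2$, \eqref{eq:JF} gives $h_\lambda\le f^*+C\delta^4$.\qed

\subsubsection{Proof of Theorem~\ref{thm:tin} for binary outputs}
Both inputs are then binary too, so we identify $p$ and $a$ with numbers in $[0,1]$. By symmetry between the users and the preceding argument, it suffices to prove $h_\lambda=f^*$ when $\lambda<C_2\delta^2$.

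We first check a nondegeneracy property. For a nonzero matrix $\Delta$ with zero row sums, let $\dot D_x$ be the derivative of $K\mapsto\KL(K(\cdot\mid x)\|p_1^*K)$ at $V_1$ in direction $\Delta$. Write $z_x=V_1(1\mid x)$ and $\Delta_x=\Delta(1\mid x)$, and let bars denote averages under $p_1^*$. Then
\[
 \dot D_x=(z_x-\bar z)\Bigl[\frac{\Delta_x}{\omega_x}-\frac{\bar\Delta}{\bar z(1-\bar z)}\Bigr],
\]
where $\omega_x$ is the harmonic mean of $z(1-z)$ over the interval between $\bar z$ and $z_x$. Bounding harmonic means by arithmetic means and using strict concavity of $z(1-z)$ gives $\bar\omega<\bar z(1-\bar z)$.

If $\dot D_0=\dot D_1=0$, then $\Delta_x=\omega_x\bar\Delta/(\bar z(1-\bar z))$ for both $x$. Averaging forces $\bar\Delta=0$, and then $\Delta=0$, a contradiction. By compactness, $|\dot D_0|+|\dot D_1|\ge c$ whenever $\|\Delta\|=1$.

Let $(p,a)$ maximize $J$, and take $\Delta=(K_{[1]}-K_{[0]})/\delta$. As $\eps\to0$, the law $p$ tends to the interior point $p_1^*$, uniformly in $W$ and $\lambda$. Uniformly in the second argument of $f$ as well,
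\[
 \partial_af=\delta\Bigl(\sum_xp_1^*(x)\dot D_x+o(1)\Bigr),\qquad
 \partial_a\partial_pf=\delta\bigl(\dot D_1-\dot D_0+o(1)\bigr).
\]
At least one of these derivatives therefore has constant sign and magnitude at least $c\delta$ on $[0,1]$.

In the first case, comparison with the better endpoint gives $f^*-\E f(p,a)\ge c\delta\Var(a)$. In the second case, a small gradient step in $p$, chosen separately for each value of $a$, gives
\[
 f^*-\E f(p,a)\ge c\,\E\bigl[(\partial_pf(p,a))^2\bigr]
 \ge c\Var\bigl(\partial_pf(p,a)\bigr)\ge c\delta^2\Var(a).
\]
Since $\lambda=O(\eps^2)$, either bound dominates the last term of \eqref{eq:JF}. Hence $h_\lambda=f^*$.

\subsubsection{Proof of Theorem~\ref{thm:tin} for larger outputs}
Suppose that $|\Y_1|\ge3$. Choose a strictly regular link $K^0$, arbitrarily close to $V_1$ and with the same used symbols, such that no two of its columns are proportional on the used rows. This is possible because at least two symbols are used. Let $\Cp$, $p$, and $q=pK^0$ be its capacity and its optimal input and output laws, and let $\Lambda=K^0/q$.

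We claim that the map
\[
 K\longmapsto\Bigl(\bigl(\KL(K(\cdot\mid x)\|pK)\bigr)_{x\text{ used}},\ pK\Bigr),
\]
with its last component taking values in the simplex, is a submersion at $K^0$. Otherwise a nonzero linear functional annihilates the image of its derivative. Absorbing the terms linear in $pK$ into a function $\psi$, we obtain numbers $\alpha_x$ such that $\alpha_x\ln\Lambda(x,y)+p(x)\psi(y)$ is independent of $y$ for each used $x$, where either $\psi$ is nonconstant or some $\alpha_x\ne0$.

No used row of $\Lambda$ is constant, since $\Cp>0$. Thus $\psi$ is nonconstant and $\Lambda(x,y)=c_xe^{t_x\psi(y)}$ with $c_x>0$ and $t_x\ne0$. The identity $\sum_xp(x)\Lambda(x,y)=1$ and strict convexity of the exponential leave at most two values for $\psi$. Two columns are then proportional on the used rows, a contradiction. The claim follows.

Fix a used symbol $x_0$. For small $\tau>0$, the claim provides a link $K^1$ near $K^0$ whose used rows still have divergence $\Cp$ from the output law, while
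\[
 q^1:=pK^1=q+\tau\bigl(K^0(\cdot\mid x_0)-q\bigr)\ne q.
\]
The inequalities \eqref{eq:KKT} remain strict at unused symbols. Thus $K^1$ has capacity $\Cp$ and unique optimal input $p$.

The two links have different input posteriors under $p$. Indeed, equal posteriors would give $K^1(y\mid x_0)=K^0(y\mid x_0)q^1(y)/q(y)$, and the right side sums to $1+\tau\chi^2(K^0(\cdot\mid x_0)\|q)>1$. By the equality condition in the convexity of mutual information, every proper mixture of $K^0$ and $K^1$ has capacity less than $\Cp$.

Define $W_2=V_2$. Let $W_1(\cdot\mid\cdot,s)$ equal $K^0$ and $K^1$ at two symbols $s_0$ and $s_1$. At all other symbols let it equal $(1-\tau)K^0+\tau\mathbf1q$, whose capacity is less than $\Cp$. Under TIN, $R_1=\Cp$ forces $S$ to be deterministic, so every point of $\mathcal R_{\rm TIN}(W)$ with $R_1=\Cp$ has $R_2=0$. On the other hand, \eqref{eq:R1} with $U=S$ uniform on $\{s_0,s_1\}$ achieves $(\Cp,I(S;Y))$, and $I(S;Y)>0$ because $q^1\ne q$. Since $W$ can be taken arbitrarily close to $V$, Theorem~\ref{thm:tin} follows.\qed

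\subsection{Failure Without Strict Regularity}
We prove Theorem~\ref{thm:counter}. In this subsection all constants are absolute. Let $\Ber_w$ be the law on $\{-1,1\}$ with mean $w$. Take $\X_1=\{-1,1,*\}$, $\Y_1=\{-1,1\}^2$, and $\X_2=\Y_2=\{-1,1\}$. With $b=1/\ln3$, a parameter $\rho\in(0,1)$ to be fixed below, and small $\delta\ge0$, define
\begin{align*}
 W_1(\cdot\mid\pm1,s)&=\Ber_{\pm1/2}\otimes\Ber_{\delta s},&
 W_1(\cdot\mid *,s)&=\Ber_0\otimes\Ber_{1/2+b\delta s},&
 W_2(\cdot\mid x,s)&=\Ber_{\rho s}.
\end{align*}
At $\delta=0$ this is a regular product channel. Its first link has capacity $\Cp_1=\KL(\Ber_{1/2}\|\Ber_0)$, and the unused symbol $*$ satisfies \eqref{eq:KKT} with equality.

\subsubsection{The HK value}
In the description of the HK region in \cite{CMG}, with common variables $U_1,U_2$ and time-sharing variable $Q$, two of the constraints are
\[
 R_1\le I(X;Y\mid U_2,Q),\qquad
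 R_1+R_2\le I(X,U_2;Y\mid Q)+I(S;A\mid U_1,U_2,Q).
\]
Here $U_1$ can be dropped, because $A$ does not depend on $X$. Weighting the constraints by $1-\lambda$ and $\lambda$ shows that $R_1+\lambda R_2\le h_\lambda$ on $\mathcal R_{\rm HK}(W)$, with $h_\lambda$ defined by the formula in \eqref{eq:h}.

Suppose that $S$ has mean $u$ and that $\Pr\{X=*\}=\alpha$. Let $\psi(w)=\KL(\Ber_{1/2+bw}\|\Ber_w)$. Then $\psi(0)=\Cp_1$ and $\psi'(0)=\frac b2\ln3-\frac12=0$. Expanding around the output law $\Ber_0\otimes\Ber_{\delta u}$ gives
\begin{align*}
 I(X;Y)&=\Cp_1+\alpha\bigl(\psi(\delta u)-\Cp_1\bigr)
 -\KL(P_Y\|\Ber_0\otimes\Ber_{\delta u})\\
 &\le\Cp_1+C\alpha\delta^2u^2-c\alpha^2\le\Cp_1+C_3\delta^4u^2.
\end{align*}
We applied Pinsker's inequality to the second output component, whose mean exceeds $\delta u$ by at least $\alpha/4$. Pinsker's inequality also gives $I(S;A)\le\Cp_2-\rho^2u^2/2$.

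Apply these bounds conditionally on $U$, with $u=\E[S\mid U]$, and note that $I(U;Y)\le C\delta^2\E u^2$. For $\lambda=4C_3\delta^4/\rho^2$ and $\delta$ sufficiently small in terms of $\rho$, we obtain
\[
 h_\lambda\le\Cp_1+\lambda\Cp_2.
\]

\subsubsection{A better two-letter scheme}
Over two channel uses, let user~2 send $S^2=(S,-S)$ with $S$ uniform. The product of its two outputs has mean $-\rho^2$, so
\[
 I(S^2;A^2)=2\Cp_2-\KL(\Ber_{\rho^2}\|\Ber_0)\ge2\Cp_2-\rho^4.
\]
Let user~1 send $(*,*)$ with probability $\alpha$, and otherwise a uniform element of $\{-1,1\}^2$. Let $P$ and $P'$ be the laws of $Y^2$ in these two cases. Under both laws, the first components of the two outputs are uniform and independent of the second components. The second components $(y,y')$ have the respective laws
\[
 \tfrac14\bigl[(1+y/2)(1+y'/2)-b^2\delta^2yy'\bigr]
 \qquad\text{and}\qquad\tfrac14\bigl[1-\delta^2yy'\bigr].
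\]
For every input in $\{-1,1\}^2$, the output law has divergence exactly $2\Cp_1$ from $P'$. The entropy of $P$ has no term of order $\delta^2$, because $\sum_{y,y'}yy'\ln[(1+y/2)(1+y'/2)]=0$. Since $yy'$ has mean $1/4+O(\delta^2)$ under $P$,
\[
 \KL(P\|P')=2\Cp_1+\delta^2/4+O(\delta^4).
\]
Consequently,
\begin{align*}
 I(X^2;Y^2)&=2\Cp_1+\alpha\bigl(\delta^2/4+O(\delta^4)\bigr)
 -\KL\bigl(\alpha P+(1-\alpha)P'\,\|\,P'\bigr)\\
 &\ge2\Cp_1+\alpha\delta^2/8-C\alpha^2.
\end{align*}
Taking $\alpha$ to be a small constant multiple of $\delta^2$ makes this at least $2\Cp_1+c_3\delta^4$, with $c_3>0$. TIN over pairs of channel uses therefore achieves
\[
 2(R_1+\lambda R_2)\ge2(\Cp_1+\lambda\Cp_2)+(c_3-4C_3\rho^2)\delta^4.
\]
Fix $\rho$ with $4C_3\rho^2<c_3$. The right side then exceeds $2h_\lambda$ for all sufficiently small $\delta>0$, which proves Theorem~\ref{thm:counter}.\qed

\section{Conclusion}\label{sec:conclusion}
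Near a strictly regular pair of links, the two-user capacity region has a single-letter description valid for every perturbation and every weight. Each extreme point is achieved by a superposition code for one user and an ordinary code for the other. The superposition layer is unnecessary when both outputs are binary, and otherwise it is needed for some channels in every neighborhood. When an unused input symbol meets the optimality condition with equality, two-letter codes can beat the HK region at arbitrarily weak interference.

We have not determined exactly which of the remaining regular references exhibit this failure. Our results also do not cover references with zero transition probabilities or networks with more than two users, and, unlike \cite{Qu}, they give no explicit radius.

\appendices
\section{Proof of Lemma~\ref{lem:genie}}
We use two properties of total correlation. It does not increase under independent coordinatewise channels, because it is the divergence between a law and the product of its marginals. Also, if $\widetilde O^N$ is obtained from $O^N$ by applying $\mathcal E_\eta$ to each coordinate, then
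\begin{equation}\label{eq:TCerase}
 \TC(\widetilde O^N)=\eta\sum_tI(O_t;\widetilde O^{t-1})\le\eta\TC(O^N).
\end{equation}

Fix $i$. At time $t$, write $W_i=\frac12B_{i,t}+\frac12W'_t$, where $W_t'=2W_i-B_{i,t}$. For small $\eps$, the matrix $W_t'$ is a channel within $C\eps$ of $V_i$. Its average over the marginal of $X_{j,t}$ is $B_{i,t}$. Generate $Y_{i,t}$ by choosing between the two channels with a fair coin, and let $O_t$ consist of the coin and $Y_{i,t}$.

The joint law of $(X_{i,t},Y_{i,t})$ is the same for both values of the coin, so $I(X_{i,t};O_t)=I(X_{i,t};Y_{i,t})$. Independence of the input sequences gives $H(O_t\mid X_i^N)=H(O_t\mid X_{i,t})$. Hence
\begin{equation}\label{eq:TCid}
 I(X_i^N;Y_i^N)\le I(X_i^N;O^N)
 =\sum_tI(X_{i,t};Y_{i,t})-\TC(O^N)+\TC(O^N\mid X_i^N).
\end{equation}
Erasing the outputs produced by $W_t'$ turns $O^N$ into a sequence with the law that defines $\Theta_i$. Thus $\TC(O^N)\ge\Theta_i$.

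Now condition on $X_i^N=x_i^N$, which does not change the law of $X_j^N$. The branch $B_{i,t}$ does not involve $X_{j,t}$. The branch $W_t'$, viewed as a channel from $X_{j,t}$, has all its rows within $C\eps$ of $V_i(\cdot\mid x_{i,t})$. By Lemma~\ref{lem:sim}, which uses only regularity, $O_t$ can be generated from the output of $B_{j,t}$ followed by $\mathcal E_{C'\eps}$. That output sequence is obtained by applying $\mathcal E_{2C'\eps}$ to the sequence that defines $\Theta_j$ and merging the two erasure symbols. By \eqref{eq:TCerase},
\[
 \TC(O^N\mid X_i^N)\le2C'\eps\,\Theta_j.
\]
Substitution in \eqref{eq:TCid} proves the lemma with $C_0=2C'$.\qed

\end{document}
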